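\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\loc}{\mathsf{loc}}
\newcommand{\df}{\mathsf{df}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\def\hat{\widehat}

\begin{document}
\title{Higher-order Networks without Global Latent Positions:\\ Minimax Rates and a Computational Barrier}
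\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every vertex of a higher-order network sees a network of one order lower, namely its slice of the adjacency tensor. Tensor methods explain all slices by one low-dimensional set of global latent positions. We ask how accurately the network can be estimated if we only assume that each slice follows a latent space model of dimension $q$, with latent positions of its own. The Tucker ranks can then be as large as the number $n$ of vertices. For every order $k\ge3$ and all $1\le q\le n$, we show that the minimax squared error per entry is of exact order
$(q^{k-1}+q\log n)/n^{k-1}$,
and that maximum likelihood attains it. For bounded $q$, giving up global positions thus costs exactly one logarithm. The proof reconstructs half of the slices from the other half by a polynomial map of bounded degree. For third-order networks the minimax rate is, up to a logarithm, the square of the rate $q/n$ obtained by fitting the slices separately. Under the hypergraphic planted clique conjecture, no polynomial-time estimator improves on $q/n$ by a factor $n^{\epsilon}$, for any value of $q$.
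\end{abstract}

\section{Introduction}
A {\it higher-order network} records interactions among three or more entities. Hypergraphs are one example. Multi-layer and dynamic networks are another, once layers or time points are counted as vertices. Fixing one vertex of a third-order network leaves an ordinary network, which we call the {\it slice} of that vertex. In trade data, the slice of a commodity records who sells it to whom, and the slice of an exporter records who buys what from that country. In a hypergraph, the slice of a vertex joins the pairs that complete a hyperedge with it.

Ordinary networks are commonly described by latent space models \citep{hoff}. In the inner-product version, the matrix of edge probabilities is a low-rank matrix passed through a link function. \citet{lxz} extended this to the higher-order latent space model (hLSM), where the low-rank matrix is replaced by a tensor of Tucker ranks at most $r$. For an $n\times n\times n$ network, the optimal squared error per entry in such models is of order $(nr+r^3)/n^3$ \citep{wangli,hwz}. In their mixture multi-layer model, \citet{lxz} distinguish the {\it local} latent positions of a layer from the {\it global} latent positions, which span all the local ones. Their guarantees depend on the global dimension.

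It is the local dimension, however, that the classical model speaks about. This suggests the following question. {\it Suppose that the slice of every vertex follows a latent space model of dimension $q$, and assume nothing about how the positions in different slices are related. How well can the network be estimated?} The global dimension can be $n$ even when $q=1$, so the bounds for hLSM give nothing. Fitting each slice separately gives the rate $q/n$ \citep{klopp,mmy}. But every entry belongs to three slices, and it is not clear how much this overlap helps.

We are not aware of earlier work on this question. Recent advances on multi-layer latent space models keep a latent space shared by all layers \citep{lxuz,xh}, sometimes with layer-specific components added \citep{mlz}. \citet{leewang} estimate high-rank tensors, but assume that they are generated by one analytic function of global latent variables. Conditions on all slices have been studied outside network estimation. \citet{st} describe the components of the variety of tensors whose matrix slices have rank at most one. \citet{karam} compares notions of tensor rank when the slices have bounded rank. \citet{gsw} study regular and homogeneous partitions of hypergraphs whose slices have small partitions. None of these gives an estimation rate for our model.

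We answer the question both statistically and computationally. First, we bound the size of the model. The order-$k$ tensors of local dimension $q$ form an algebraic set of dimension $\asymp q^{k-1}n$, and we control its whole Hilbert function (Theorem~\ref{thm:size}). Second, we find the minimax rate up to constants, simultaneously in $n$ and $q$ (Theorems~\ref{thm:mle} and~\ref{thm:lower}). A version for sparse networks shows that average degree much larger than $q^{k-1}\log n$ suffices for consistency (Theorem~\ref{thm:sparse}). Third, for $k=3$ we show that separate fitting is optimal among polynomial-time estimators up to a factor $n^{o(1)}$, conditionally on the hypergraphic planted clique conjecture (Theorem~\ref{thm:comp}). For third-order networks the optimal squared errors per entry are therefore
\[
\frac{q(q+\log n)}{n^2}\quad\text{without computational constraints},\qquad
\frac{q}{n^{1+o(1)}}\quad\text{in polynomial time}.
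\]

The main new ingredient is a halving lemma (Lemma~\ref{lem:half}). Its proof uses skeleton decompositions \citep{gtz,cc} and the sampling lemma of \citet{clarkson} and \citet{gw}. We pass from Hilbert functions to stochastic errors by a moment computation on symmetric tensors that is familiar in quantum information; see \citet{harrow}. The hardness proof hides one planted instance among many self-generated ones, a standard device in average-case complexity.

\paragraph{Notation and Preliminaries on Tensors}
The order $k\ge3$ is fixed and $n\ge2$. Constants $C$ depend only on $k$, and constants $c_\alpha,C_\alpha$ may also depend on the link function and on the bound $\alpha$ introduced below. Their values change from line to line. We write $\|\cdot\|$, $\|\cdot\|_*$, $\fro{\cdot}$ and $\|\cdot\|_\infty$ for the spectral, nuclear, Frobenius and entrywise maximum norms. For a set $\Omega$ of entries, $\|\cdot\|_\Omega$ is the Frobenius norm over $\Omega$. A {\it mode-$a$ fiber} of a tensor is a vector obtained by fixing all indices but the $a$-th. The $a$-th {\it Tucker rank} is the dimension of the span of these fibers. If the columns of $F_a$ span the mode-$a$ fibers for each $a$, then the tensor equals the multilinear product $\bC\cdot\llbracket F_1,F_2,\dots\rrbracket$ for some core $\bC$. A {\it box} is a product of vertex sets, one in each mode. For $\calS\subset\R^M$, the {\it Hilbert function} $H(\calS,t)$ is the dimension of the space of functions on $\calS$ that are restrictions of polynomials of degree at most $t$.

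\section{Local Latent Space Model}\label{sec:model}
Let $\calV_1,\dots,\calV_k$ be disjoint vertex sets of sizes $n_1,\dots,n_k$, and let $\bTheta$ be a real tensor indexed by their product. For $v\in\calV_a$, the slice $\bTheta_v$ is the tensor of order $k-1$ obtained by fixing the $a$-th index at $v$. The {\it local dimension} $\loc(\bTheta)$ is the largest Tucker rank of any slice, over all vertices of all modes. For $k=3$ it is simply $\max_v{\rm rank}(\bTheta_v)$. Define
\[
\calL_q(n_1,\dots,n_k)=\{\bTheta:\loc(\bTheta)\le q\},\qquad
\calL_q=\calL_q(n,\dots,n),\qquad
\calL_{q,\alpha}=\{\bTheta\in\calL_q:\|\bTheta\|_\infty\le\alpha\}.
\]
Passing to a sub-tensor or padding with zeros does not increase the local dimension. The set $\calL_q$ is an algebraic cone, and $\calL_q-\calL_q\subset\calL_{2q}$.

Given a known link function $g$, we observe
\begin{equation}\label{eq:model}
\bA(e)\stackrel{\rm ind.}{\sim}{\rm Bernoulli}\big(g(\bTheta^*(e))\big),\qquad e\in\Omega .
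\end{equation}
We call \eqref{eq:model} a {\it local latent space model} of dimension $q$ if $\bTheta^*\in\calL_q$. Unless stated otherwise, $\Omega$ is the set of all $n^k$ entries. Other choices of $\Omega$ cover undirected networks and modes of unequal sizes.

\subsection{Multi-layer Networks}
Take $k=3$ and let $\calV_3$ be the set of layers. The condition on $\calV_3$ says that layer $l$ has parameter matrix $U_lV_l^\top$, with its own $q$-dimensional positions $U_l$ and $V_l$. The conditions on $\calV_1$ and $\calV_2$ say that the connection profiles of any one node, over all layers, are combinations of $q$ basic profiles. The mixture model of \citet{lxz}, with at most $q$ classes of dimension at most $q$, is a special case. There the division of layers into classes is the same for all nodes. Here each node may divide the layers in its own way, and no two layers need have the same positions.

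\subsection{Hypergraph Networks}\label{sec:hyper}
Consider an undirected $3$-uniform hypergraph on $[n]$ with independent hyperedges. Suppose that for each vertex $x$ there is a symmetric matrix $M_x$ of rank at most $q$, indexed by $[n]\setminus\{x\}$, such that $\{x,y,z\}$ is a hyperedge with probability $g(M_x(y,z))$. Let $g$ be injective. Put $\bTheta^*(x,y,z)=M_x(y,z)$ for distinct $x,y,z$. Give the three permutations of $(x,y,y)$ the value $M_x(y,y)$, and put $\bTheta^*(x,x,x)=0$. Each slice of $x$ then agrees with $M_x$ outside one row and one column. So this is model \eqref{eq:model} with $\bTheta^*\in\calL_{q+2}$ and $\Omega=\{x<y<z\}$.

\subsection{Local and Global Dimensions}\label{sec:examples}
An hLSM with Tucker ranks at most $q$ has local dimension at most $q$. The converse fails in more than one way.
\begin{itemize}
\item {\it Small groups.} Let $\bTheta$ be a weighted sum of indicators of boxes, with each vertex in at most $q$ boxes. Then $\loc(\bTheta)\le q$, whatever the number of boxes. The diagonal tensor with unit entries has local dimension $1$ and Tucker ranks $n$.
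\item {\it Products of pairwise affinities.} Let $\bTheta(x,y,z)=M_1(y,z)M_2(x,z)M_3(x,y)$, where each $M_a$ has rank $q$. A slice is one of the $M_a$ with rescaled rows and columns, so $\loc(\bTheta)\le q$. For generic factors and $n\ge q^2$, the Tucker ranks are $q^2$.
\end{itemize}
These constructions can be mixed, since the local dimension is subadditive under sums and submultiplicative under entrywise products.

\section{Joint and Slice-wise Likelihood Estimation}
The negative log-likelihood of \eqref{eq:model} is
\[
\ell(\bTheta)=-\sum_{e\in\Omega}\Big(\bA(e)\log g(\bTheta(e))+(1-\bA(e))\log\big(1-g(\bTheta(e))\big)\Big).
\]
We compare two estimators. The {\it joint} maximum likelihood estimator imposes the rank constraints of all slices at once:
\begin{equation}\label{eq:mle}
\hat\bTheta\in\arg\min\{\ell(\bTheta):\bTheta\in\calL_{q,\alpha}\}.
\end{equation}
The feasible set is compact, so a minimizer exists. We do not claim that it can be computed efficiently. For $k=3$, the {\it slice-wise} estimator solves one convex program for each $x\in\calV_1$:
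\begin{equation}\label{eq:sw}
\hat\bTheta^{\sf sw}_x\in\arg\min\{\ell_x(M)+\tau\|M\|_*:\|M\|_\infty\le\alpha\}.
\end{equation}
Here $\ell_x$ is the part of $\ell$ that involves the slice of $x$, and $\tau>0$ is a tuning parameter.

\section{Estimation Accuracy}
\subsection{Regularity condition and size of the model}
We use the condition of \citet{lxz} on the link function. The logistic and probit links satisfy it for every $\alpha>0$.
\begin{assumption}\label{as:link}
The link $g:\R\to(0,1)$ is twice continuously differentiable. There are $0<\gamma_\alpha\le\beta_\alpha$ such that $-(\log g)''$ and $-(\log(1-g))''$ take values in $[\gamma_\alpha,\beta_\alpha]$ on $[-\alpha,\alpha]$.
\end{assumption}
Put $\zeta_\alpha=\sup_{|\theta|\le\alpha}|g'(\theta)|/\big(g(\theta)(1-g(\theta))\big)$. If $\|\bTheta^*\|_\infty\le\alpha$, the entries of $\nabla\ell(\bTheta^*)$ are independent, centered and bounded by $\zeta_\alpha$.

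For hLSM, the stochastic error is controlled by a net on the factors of the Tucker decomposition. For us the corresponding description is by the factors of all slices, and it has order $qn^2$ parameters already for $k=3$. The next lemma shows that almost all of them are redundant.

\begin{lemma}[Halving]\label{lem:half}
Let $m$ be even, $n_2,\dots,n_k\le m$ and $q\ge1$. Then $\calL_q(m,n_2,\dots,n_k)$ is covered by at most $m^{Cqm}$ sets of the form
\[
\Phi\big(\calL_q(m/2,n_2,\dots,n_k)\times\R^D\big),
\]
where $D\le Cq^{k-1}m$ and $\Phi$ is a polynomial map of degree at most $2k+1$.
\end{lemma}

The degree depends on neither $q$ nor $m$. When the lemma is iterated, the degrees grow geometrically while the numbers of new parameters decrease geometrically. This is why no factor $\log n$ multiplies $q^{k-1}$ in part (b) below.

\begin{theorem}[Size of the local model]\label{thm:size}
Let $q\ge1$.
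\begin{enumerate}[label=(\alph*)]
\item $\calL_q$ is covered by at most $n^{Cqn}$ images of $\R^D$ under polynomial maps of degree at most $n^C$, where $D\le Cq^{k-1}n$.
\item For every integer $t\ge1$,
\[
\log H(\calL_q,t)\le Cqn\log n+Cq^{k-1}n\log\Big(2+\frac{t}{q^{k-1}n}\Big).
\]
\item If $q\le n$, the dimension of $\calL_q$ lies between $q^{k-1}n/2$ and $Cq^{k-1}n$.
\end{enumerate}
\end{theorem}

The Hilbert function controls the stochastic error directly.
\begin{lemma}\label{lem:moment}
Let $\calS\subset\R^M$ be a cone. Let $\xi\in\R^M$ have independent centered coordinates bounded by $\zeta$ in absolute value. For every integer $t\ge1$,
\[
\E\sup_{v\in\calS,\ \|v\|_2\le1}|\langle\xi,v\rangle|^{2t}\le(\pi\zeta^2)^t\,t!\,H(\calS,t).
\]
\end{lemma}

\subsection{Error bounds under the general local model}
Define the effective number of degrees of freedom
\[
\df=n\,(q^{k-1}+q\log n).
\]
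Our upper bound allows the model to hold only approximately.

\begin{theorem}[Error of the joint estimator]\label{thm:mle}
Suppose Assumption~\ref{as:link} holds, $\Omega$ is arbitrary and $\|\bTheta^*\|_\infty\le\alpha$. With probability at least $1-e^{-\df}$, the estimator \eqref{eq:mle} satisfies
\[
\|\hat\bTheta-\bTheta^*\|_\Omega^2\le\frac{3\beta_\alpha}{\gamma_\alpha}\min_{\bTheta\in\calL_{q,\alpha}}\|\bTheta-\bTheta^*\|_\Omega^2+\frac{C\zeta_\alpha^2}{\gamma_\alpha^2}\,\df .
\]
The same bound holds for the expectation of the left side.
\end{theorem}

\begin{theorem}[Minimax rate]\label{thm:lower}
Suppose Assumption~\ref{as:link} holds. For all $1\le q\le n$,
\[
c_\alpha\,\frac{q^{k-1}+q\log n}{n^{k-1}}\ \le\ \inf_{\widetilde\bTheta}\sup_{\bTheta^*\in\calL_{q,\alpha}}\frac{\E\fro{\widetilde\bTheta-\bTheta^*}^2}{n^k}\ \le\ C_\alpha\,\frac{q^{k-1}+q\log n}{n^{k-1}},
\]
where the infimum is over all estimators.
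\end{theorem}

The term $q^{k-1}$ counts real parameters per vertex. The term $q\log n$ is the cost of learning which vertices interact with which. For bounded $q$, the rate exceeds the rate $n^{-(k-1)}$ of an hLSM of bounded dimension by exactly $\log n$.

\begin{remark}
The gain over slice-wise estimation needs the rank condition in all three modes. Let $k=3$, and form $\lfloor n/q\rfloor$ matched pairs of disjoint groups of size $q$ in $\calV_2$ and $\calV_3$. Let $\bTheta(x,y,z)$ be arbitrary when $y$ and $z$ lie in matched groups, and zero otherwise. All slices of vertices in $\calV_2\cup\calV_3$ have rank at most $q$, and there are at least $qn^2/2$ free entries. So with the condition in only two modes, no estimator beats the rate $q/n$.
\end{remark}

Bounded parameters correspond to dense networks. The next result needs neither this bound nor Assumption~\ref{as:link}, and it loses at most a logarithm.

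\begin{theorem}[Sparse networks]\label{thm:sparse}
Let $g:\R\to[0,1]$ be nondecreasing. There is an estimator $\hat\bP$ of $\bP=g(\bTheta^*)$ such that, for all $\bTheta^*\in\calL_q$,
\[
\E\sum_e\Big(\sqrt{\hat\bP(e)}-\sqrt{\bP(e)}\Big)^2\le Cq^{k-1}n\log n .
\]
\end{theorem}
By the Cauchy--Schwarz inequality, the relative error $\sum_e|\hat\bP(e)-\bP(e)|/\sum_e\bP(e)$ tends to zero in probability once the average expected degree $n^{-1}\sum_e\bP(e)$ is of larger order than $q^{k-1}\log n$. For $k=3$ and bounded $q$, an average slice may thus have only $\log^2n$ edges on its $2n$ vertices. An intercept that sets the sparsity level raises the local dimension by at most one.

\subsection{Error bounds for specific networks}
\subsubsection{Application 1: Local latent positions of a multi-layer network}
For matrices with orthonormal columns, let $d_{\sf f}(U,U')=\min_O\fro{U-U'O}$, where $O$ ranges over orthogonal matrices.
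\begin{corollary}\label{cor:layer}
Suppose Assumption~\ref{as:link} holds. Let $\bTheta^*\in\calL_q(n,n,L)$ with $\|\bTheta^*\|_\infty\le\alpha$, and let all $n^2L$ entries be observed. Suppose that each layer $l$ has rank $q_l\ge1$, left singular vectors $U_l\in\R^{n\times q_l}$, and $q_l$-th singular value at least $c_*n$. Let $\hat U_l$ consist of the top $q_l$ left singular vectors of layer $l$ of the joint estimator. Then
\[
\frac1L\sum_{l=1}^L\E\,d_{\sf f}^2(\hat U_l,U_l)\le C_\alpha\,q\big(q+\log(n+L)\big)\,\frac{n+L}{c_*^2n^2L}.
\]
\end{corollary}
\citet{lxz} obtain a rate of the form $(n+L)/(c_*^2n^2L)$ for the global positions, when the global dimension and the number of layer classes are bounded. Corollary~\ref{cor:layer} gives the same form for the local positions, up to a logarithm when $q$ is bounded, with no condition on either quantity.

\subsubsection{Application 2: Undirected hypergraphs}
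Theorem~\ref{thm:mle} and the construction in Section~\ref{sec:hyper} give the following.
\begin{corollary}
In the setting of Section~\ref{sec:hyper}, suppose Assumption~\ref{as:link} holds and $\|M_x\|_\infty\le\alpha$ for all $x$. The joint estimator over $\calL_{q+2,\alpha}$ satisfies
\[
\E\sum_{x<y<z}\big(\hat\bTheta(x,y,z)-M_x(y,z)\big)^2\le C_\alpha\,nq(q+\log n).
\]
\end{corollary}

\section{Computational Limits}
In this section $k=3$ and $g$ is the logistic link. We use the following conjecture; see \citet{zx} and \citet{luozhang}.
\begin{conjecture}[Hypergraphic planted clique]\label{conj}
Fix $\eta\in(0,1/2)$. Under the null hypothesis, each triple of $N$ vertices is a hyperedge independently with probability $1/2$. Under the alternative, a clique is added on a uniformly random set of $\lceil N^{1/2-\eta}\rceil$ vertices. No randomized polynomial-time test has both error probabilities tending to zero along an infinite sequence of $N$.
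\end{conjecture}

\begin{theorem}[Optimal rate in polynomial time]\label{thm:comp}
Fix $\alpha>0$.
\begin{enumerate}[label=(\alph*)]
\item With $\tau=C\zeta_\alpha\sqrt n$, the estimator \eqref{eq:sw} satisfies $n^{-3}\,\E\fro{\hat\bTheta^{\sf sw}-\bTheta^*}^2\le C_\alpha\,q/n$ for all $\bTheta^*\in\calL_{q,\alpha}$.
\item Assume Conjecture~\ref{conj}. Let $\epsilon>0$, and let $\widetilde\bTheta$ be computed from $(\bA,q)$ in randomized polynomial time. For all sufficiently large $n$ and all $1\le q\le n$,
\[
\sup_{\bTheta^*\in\calL_{q,\alpha}}n^{-3}\,\E\fro{\widetilde\bTheta-\bTheta^*}^2\ge\frac{q}{n^{1+\epsilon}}.
\]
\end{enumerate}
\end{theorem}
Part (a) is the standard guarantee for nuclear norm penalization \citep{nw,klopp}, and we include its short proof for completeness. Part (b) says that, in the worst case, efficient algorithms gain no polynomial factor from the overlap of the slices.

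\section{Concluding remarks}
A global latent space plays two roles in hLSM. It reduces the number of parameters, and it gives algorithms a low-rank decomposition to work with. Our results separate these roles. For bounded $q$, the local assumption alone provides the first up to a logarithm. Under Conjecture~\ref{conj}, it does not provide the second.

Several questions remain. We do not know whether the logarithm in Theorem~\ref{thm:sparse} must multiply all of $q^{k-1}$. Our lower bounds treat modes of equal size, and the computational one treats only $k=3$. Finally, the hard instances consist of groups with slightly fewer than $\sqrt n$ vertices. It would be useful to know what efficient algorithms can achieve when every slice carries a strong signal.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:half}}
Fix $\bT\in\calL_q(m,n_2,\dots,n_k)$. We choose a set $S\subset\calV_1$ of size $m/2$, and call an entry {\it old} if its first index is in $S$. We then write every other entry as a polynomial in the old entries and in some additional real numbers, called {\it parameters}. The polynomials will depend on $\bT$ only through a short list of vertices.

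Write the entries as $\bT(x,w)$, with $x\in\calV_1$ and $w\in\calV_2\times\dots\times\calV_k$. The letters $u,v$ denote vertices of $\calV_2\cup\dots\cup\calV_k$, of which there are at most $(k-1)m$. We write $v\in w$ if $v$ is a coordinate of $w$. Let $M_v$ be the matrix $(\bT(x,w))$ with rows $x\in\calV_1$ and columns $w\ni v$. It is an unfolding of the slice $\bT_v$, so its rank is at most $q$. Before choosing $S$, fix a set $W_v$ of at most $q$ columns that span the column space of $M_v$.

\subsubsection{Choice of the old half}
Let $E_v$ be the set of $x\notin S$ whose row in $M_v$ is outside the span of the rows indexed by $S$. Put
\[
\Sigma=\sum_v|E_v|,\qquad \Pi=\sum_v\sum_{w\in W_v}\sum_{u\in w}|E_u|.
\]
Let $S$ be uniformly random, and let $x$ be uniform on its complement. Among any $m/2+1$ rows of $M_v$, at most $q$ lie outside the span of the others, because such rows are linearly independent. Given $S\cup\{x\}$, the vertex $x$ is uniform on this set. Hence $x\in E_v$ with probability at most $q/(m/2+1)$, and so $\E|E_v|\le q$. The sets $W_v$ do not depend on $S$, so $\E\Sigma\le(k-1)qm$ and $\E\Pi\le(k-1)^2q^2m$. We can therefore fix $S$ with
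\begin{equation}\label{eq:S}
q\Sigma+\Pi\le k^2q^2m .
\end{equation}

For $x\notin S$, call $v$ {\it bad for $x$} if $x\in E_v$, and {\it good for $x$} otherwise. Let $X_v\subset S$ index a basis of the span of the old rows of $M_v$, so that $|X_v|\le q$. If $v$ is good for $x$, there is a row vector $c_{x,v}$ of length $|X_v|$ with
\begin{equation}\label{eq:lin}
\bT(x,w)=c_{x,v}\,\bT(X_v,w)\qquad\text{for all }w\ni v.
\end{equation}
Since the columns $W_v$ span all columns of $M_v$, the matrix $\bT(X_v,W_v)$ has full row rank. Let $K_v$ be a right inverse of it. Applying \eqref{eq:lin} to the columns $W_v$ gives $c_{x,v}=\bT(x,W_v)K_v$. Hence, if $v$ is good for $x$,
\begin{equation}\label{eq:skel}
\bT(x,w)=\bT(x,W_v)\,K_v\,\bT(X_v,w)\qquad\text{for all }w\ni v.
\end{equation}
If $X_v$ is empty, the right sides of \eqref{eq:lin} and \eqref{eq:skel} are zero. We declare the entries of all the matrices $K_v$ to be parameters. There are at most $(k-1)q^2m$ of them.

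\subsubsection{Reconstruction of a new slice}
Fix $x\notin S$. Split each $\calV_a$, $a\ge2$, into the set $G_a$ of vertices that are good for $x$ and the set $B_a$ of those that are bad for $x$. The entries $\bT(x,w)$ are of three kinds, some of which may be absent.

{\it (i) All coordinates of $w$ are good.} The restriction of $\bT_x$ to $G_2\times\dots\times G_k$ has Tucker ranks at most $q$. It therefore equals $\bC_x\cdot\llbracket F_2,\dots,F_k\rrbracket$, where $\bC_x$ has $q^{k-1}$ entries and the columns of $F_a$ are $q$ mode-$a$ fibers {\it of this restriction}, with repetitions allowed. Since $k\ge3$, each of these fibers has a fixed coordinate $v$ besides $x$, and $v$ is good for $x$. By \eqref{eq:lin}, the fiber is a linear combination of at most $q$ old fibers, with coefficients $c_{x,v}$. We declare $\bC_x$, and the coefficients for these $(k-1)q$ fibers, to be parameters. This adds at most $q^{k-1}+(k-1)q^2$ parameters for each $x$. The entries of $F_a$ have degree at most $2$ in the parameters and old entries. So the entries of kind (i) have degree at most $2k-1$.

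{\it (ii) Some coordinates are good and some are bad.} Let $v$ be the first good coordinate of $w$, and use \eqref{eq:skel}. Besides $K_v$ and old entries, this formula involves only the numbers $\bT(x,w')$ with $w'\in W_v$. If all coordinates of $w'$ are good for $x$, substitute the polynomial from (i). Otherwise declare $\bT(x,w')$ to be a parameter. In the latter case $x\in E_u$ for some $u\in w'$. So the number of these parameters, over all $x$ together, is at most $\Pi$. The entries of kind (ii) have degree at most $2k+1$.

{\it (iii) All coordinates are bad.} The restriction of $\bT_x$ to $B_2\times\dots\times B_k$ has Tucker ranks at most $q$. Declare the core and all factors of a Tucker decomposition to be parameters. There are at most $q^{k-1}+q\sum_a|B_a|$ of them, which sums over $x$ to at most $q^{k-1}m+q\Sigma$. The entries of kind (iii) have degree at most $k$.

\subsubsection{Counting}
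By \eqref{eq:S} and $q^2\le q^{k-1}$, there are at most $Cq^{k-1}m$ parameters in total. We have written $\bT=\Phi(\bT_{\rm old},\theta)$, where $\bT_{\rm old}\in\calL_q(m/2,n_2,\dots,n_k)$, the vector $\theta$ lists the parameters, and $\Phi$ is a polynomial map of degree at most $2k+1$. The map $\Phi$ is determined by the following data:
\begin{itemize}
\item the set $S$;
\item the pairs $(v,x)$ with $x\in E_v$, of which there are $\Sigma\le k^2qm$;
\item the sets $X_v$ and $W_v$;
\item for each $x\notin S$, the positions of the $(k-1)q$ fibers used in (i).
\end{itemize}
These data can be written as a string of at most $Cqm$ vertices and separators. So at most $m^{Cqm}$ maps occur. \qed

\subsection{Proof of Theorem \ref{thm:size}}
By padding, $\calL_q$ is a coordinate projection of the corresponding set for any larger $n$. For (a) and (b) we may thus assume $n=2^J$. Write $\calL^{(m)}=\calL_q(m,\dots,m)$, and apply Lemma~\ref{lem:half} to each of the $k$ modes in turn. This covers $\calL^{(m)}$ by at most $m^{Cqm}$ polynomial images of $\calL^{(m/2)}\times\R^{D_m}$. The degrees are at most $b=(2k+1)^k$, and $D_m=C_0q^{k-1}m$ for an integer $C_0\ge1$ depending only on $k$.

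(a) Iterate $J$ times, down to $\calL^{(1)}=\R$. The number of parameters is at most $1+2D_n$, the degree is at most $b^J\le n^C$, and the number of maps is at most $n^{Cqn}$.

(b) The Hilbert function is monotone under inclusion and subadditive under unions. If $\Phi$ has degree at most $b$, then
\[
H\big(\Phi(\calS\times\R^D),t\big)\le\binom{bt+D}{D}H(\calS,bt).
\]
Indeed, a function $f$ on the image is determined by $f\circ\Phi$. If $f$ has degree at most $t$, then $f\circ\Phi$ is a sum of monomials of degree at most $bt$ on $\R^D$, each multiplied by a polynomial of degree at most $bt$ on $\calS$. With $h_m(t)=\log H(\calL^{(m)},t)$ we obtain
\[
h_m(t)\le Cqm\log m+D_m\big(1+\log(1+bt/D_m)\big)+h_{m/2}(bt),\qquad h_1(t)=\log(1+t).
\]
Apply this with $m=2^{-i}n$ and with $b^it$ in place of $t$, for $0\le i<J$. Since $1+b^{i+1}t/(2^{-i}D_n)\le(2b)^{i+1}(1+t/D_n)$,
\[
h_n(t)\le Cqn\log n+D_n\sum_{i\ge0}2^{-i}\Big(1+(i+1)\log(2b)+\log(1+t/D_n)\Big)+\log(1+b^Jt).
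\]
The last term is at most $J\log b+\log D_n+\log(1+t/D_n)$. Summing the series gives (b).

(c) The upper bound follows from (a). For the lower bound, take $\lfloor n/q\rfloor$ vertex-disjoint boxes with all sides equal to $q$. Every tensor supported on their union lies in $\calL_q$, and the union has at least $q^{k-1}n/2$ entries. \qed

\subsection{Proof of Lemma \ref{lem:moment}}
The supremum is a convex function of $\xi$. A centered variable in $[-1,1]$ can be realized as a conditional expectation of a random sign. A random sign can be realized as a conditional expectation of $\sqrt{\pi/2}$ times a standard normal variable. By Jensen's inequality we may therefore replace $\xi$ by $\zeta\sqrt{\pi/2}\,G$, with $G$ standard normal in $\R^M$.

Let $G'$ be an independent copy of $G$ and put $z=(G+{\rm i}G')/\sqrt2$. For real $v$ we have $|\langle G,v\rangle|^2\le2|z^\top v|^2$. It remains to show that $\E\sup_v|z^\top v|^{2t}\le t!\,H(\calS,t)$.

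Let $\mathcal H$ be the real span of the tensors $v^{\otimes t}$, $v\in\calS$. Its dual is the space of homogeneous polynomials of degree $t$ restricted to $\calS$, so $\dim\mathcal H\le H(\calS,t)$. Wick's formula gives
\[
\E\Big[(z^\top v)^t\,\overline{(z^\top v')^t}\Big]=t!\,\langle v,v'\rangle^t=t!\,\langle v^{\otimes t},v'^{\otimes t}\rangle .
\]
By bilinearity, $\E|\langle B,z^{\otimes t}\rangle|^2=t!\,\fro{B}^2$ for all $B\in\mathcal H$. Let $(B_j)$ be an orthonormal basis of $\mathcal H$. For $v\in\calS$ with $\|v\|_2\le1$, expand $v^{\otimes t}$ in this basis. The Cauchy--Schwarz inequality gives
\[
|z^\top v|^{2t}\le\sum_j|\langle B_j,z^{\otimes t}\rangle|^2 .
\]
The right side does not depend on $v$, and its expectation is $t!\dim\mathcal H$. \qed

\subsection{Proof of Theorem \ref{thm:mle}}
Let $\xi=\nabla\ell(\bTheta^*)$, let $\calS$ be the projection of $\calL_{2q}$ onto the coordinates in $\Omega$, and put
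\[
\Err=\sup\{|\langle\xi,v\rangle|:v\in\calS,\ \|v\|_2\le1\}.
\]
Take $t=\lceil\df\rceil$. Projection does not increase the Hilbert function, and $a\log(2+t/a)\le a+t$ for $a>0$. So Theorem~\ref{thm:size}(b) gives $H(\calS,t)\le e^{Ct}$. By Lemma~\ref{lem:moment}, $\E\,\Err^{2t}\le(C\zeta_\alpha^2t)^t$. By the inequalities of Markov and Jensen, $\Err^2\le C\zeta_\alpha^2\,\df$ holds with probability at least $1-e^{-\df}$, and also in expectation.

Fix $\bTheta\in\calL_{q,\alpha}$, and put $\hat\delta=\|\hat\bTheta-\bTheta^*\|_\Omega$ and $\delta=\|\bTheta-\bTheta^*\|_\Omega$. Expand both sides of $\ell(\hat\bTheta)\le\ell(\bTheta)$ around $\bTheta^*$, using Assumption~\ref{as:link}. Since $\bTheta-\hat\bTheta\in\calL_{2q}$,
\[
\frac{\gamma_\alpha}2\hat\delta^2\le\frac{\beta_\alpha}2\delta^2+\langle\xi,\bTheta-\hat\bTheta\rangle
\le\frac{\beta_\alpha}2\delta^2+\Err\,(\hat\delta+\delta)
\le\frac{\beta_\alpha}2\delta^2+\frac{\gamma_\alpha}4(\hat\delta^2+\delta^2)+\frac{2\,\Err^2}{\gamma_\alpha}.
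\]
Hence $\hat\delta^2\le3(\beta_\alpha/\gamma_\alpha)\delta^2+8\,\Err^2/\gamma_\alpha^2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
The upper bound follows from Theorem~\ref{thm:mle}. For the lower bound, put $\lambda_0=\min\{\alpha,\beta_\alpha^{-1/2}\}$. By Assumption~\ref{as:link}, the Kullback--Leibler divergence between ${\rm Bernoulli}(g(\theta))$ and ${\rm Bernoulli}(g(\theta'))$ is at most $\beta_\alpha(\theta-\theta')^2/2$ for $\theta,\theta'\in[-\alpha,\alpha]$. We bound the Bayes risk under two priors. Under each, the problem splits into independent problems on disjoint sets of entries.

{\it The term $q^{k-1}$.} Take the boxes from the proof of Theorem~\ref{thm:size}(c). Let their entries be independent and uniform on $\{0,\lambda_0\}$, and let all other entries be zero. For one entry, the two laws have divergence at most $1/2$, hence total variation distance at most $1/2$. Any test between them errs with probability at least $1/4$, so the Bayes risk for this entry is at least $\lambda_0^2/16$. The total risk is at least $\lambda_0^2q^{k-1}n/32$.

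{\it The term $q\log n$.} We have $q\log n\le q\log(n/q)+q^2$. So it suffices to prove a bound of order $nq\log(n/q)$ when $n/q\ge256$. Let $K=\lfloor\sqrt{n/q}\rfloor\ge16$. In $\calV_2\times\dots\times\calV_k$ choose vertex-disjoint boxes $R_{ij}$, for $i\in[q]$ and $j\in[K]$, with all sides equal to $K$. Draw independent uniform labels $\sigma(x,i)\in[K]$, and put
\[
\bTheta^*_x=\lambda\sum_{i=1}^q{\bf 1}_{R_{i,\sigma(x,i)}}\quad(x\in\calV_1),\qquad\text{where}\quad\lambda^2K^{k-1}=\tfrac12\lambda_0^2\log K .
\]
The slice of $x\in\calV_1$ is a sum of $q$ rank-one tensors. Every other vertex lies in at most one $R_{ij}$, so its slice has rank at most one. Also $\lambda\le\alpha$. Thus $\bTheta^*\in\calL_{q,\alpha}$.

Fix $(x,i)$ and consider the entries $\{x\}\times\bigcup_jR_{ij}$. Each of the $K$ possible laws of the data there has divergence at most $\frac14\log K$ from the law with parameter zero. By Fano's inequality, every estimate of $\sigma(x,i)$ is wrong with probability at least $1-\frac14-\log2/\log K\ge\frac12$. Distinct labels give parameters at squared distance $\lambda_0^2\log K$. So the Bayes risk on these entries is at least $\frac18\lambda_0^2\log K$. Summing over the $nq$ pairs $(x,i)$ completes the proof. \qed

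\subsection{Proof of Theorem \ref{thm:sparse}}
We use Warren's theorem in the following form \citep{warren,gj}: a list of $p$ real polynomials of degree at most $d\ge1$ in $D$ variables takes at most $(8edp)^D$ sign vectors in $\{-1,0,1\}^p$.

Put $M=n^k$ and $\psi(s)=(\lfloor Ms\rfloor+1)/(M+2)$ for $s\in[0,1]$. Let $\calF$ be the finite set of tensors $\psi(g(\bTheta))$ with $\bTheta\in\calL_q$. For $j\in[M]$, the set $\{\theta:g(\theta)\ge j/M\}$ is empty, all of $\R$, or a half-line. So $\psi(g(\bTheta))$ is determined by comparing each of the $M$ entries of $\bTheta$ with at most $M$ fixed thresholds. Theorem~\ref{thm:size}(a) and Warren's theorem give
\[
\log|\calF|\le Cq^{k-1}n\log n .
\]

Let $\hat\bP$ maximize the likelihood over $\calF$. We finish with the argument of \citet{bc}. Write $p_{\bP'}$ for the likelihood under edge probabilities $\bP'$, and put $\rho(\bP')=\E\sqrt{p_{\bP'}/p_{\bP}}$ for $\bP'\in\calF$. Since $\rho$ factors over the entries and $-\log s\ge1-s$, the loss in the theorem is at most $-2\log\rho(\hat\bP)$. Since $\psi(\bP)\in\calF$,
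\[
-2\log\rho(\hat\bP)=2\log\frac{\sqrt{p_{\hat\bP}/p_{\bP}}}{\rho(\hat\bP)}+\log\frac{p_{\bP}}{p_{\hat\bP}}
\le2\log\sum_{\bP'\in\calF}\frac{\sqrt{p_{\bP'}/p_{\bP}}}{\rho(\bP')}+\log\frac{p_{\bP}}{p_{\psi(\bP)}} .
\]
By Jensen's inequality, the first term on the right has expectation at most $2\log|\calF|$. The expectation of the second is a sum of $M$ Bernoulli divergences. We have $|s-\psi(s)|\le2/(M+2)$ and $\psi(s)(1-\psi(s))\ge1/(2M+4)$. So each divergence is at most the corresponding $\chi^2$-divergence, which is at most $8/(M+2)$. The risk is at most $2\log|\calF|+8$. \qed

\subsection{Proof of Corollary \ref{cor:layer}}
Let $M$ and $\hat M$ be layer $l$ of $\bTheta^*$ and $\hat\bTheta$, and let $Q=I-\hat U_l\hat U_l^\top$. By the Eckart--Young theorem, $\fro{Q\hat M}\le\fro{\hat M-M}$. Hence
\[
c_*n\,\fro{QU_l}\le\fro{QM}\le2\fro{\hat M-M}.
\]
Also $d_{\sf f}^2(\hat U_l,U_l)\le2\fro{QU_l}^2$. Sum over $l$, and apply Theorem~\ref{thm:mle} after padding all modes to size $\max\{n,L\}$, with $\Omega$ the set of original entries. \qed

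\subsection{Proof of Theorem \ref{thm:comp}}
We use the following bound \citep[Theorem 4.4.5]{versh}. If an $a\times b$ matrix $X$ has independent centered entries in $[-1,1]$, then
\begin{equation}\label{eq:op}
\|X\|\le C(\sqrt a+\sqrt b+t)\quad\text{with probability at least }1-2e^{-t^2}.
\end{equation}

\subsubsection{The slice-wise estimator}
Fix $x$, and put $M=\bTheta^*_x$ and $\Delta=\hat\bTheta^{\sf sw}_x-M$. By \eqref{eq:op}, $\|\nabla\ell_x(M)\|\le\tau$ with probability at least $1-2e^{-n}$. Obtain $\Delta_2$ from $\Delta$ by projecting out both the column space and the row space of $M$, and put $\Delta_1=\Delta-\Delta_2$. Then ${\rm rank}(\Delta_1)\le2q$ and $\|M+\Delta\|_*\ge\|M\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*$. On the event above, optimality in \eqref{eq:sw} gives
\[
\frac{\gamma_\alpha}2\fro\Delta^2\le\tau\|\Delta\|_*+\tau\big(\|M\|_*-\|M+\Delta\|_*\big)\le2\tau\|\Delta_1\|_*\le2\tau\sqrt{2q}\,\fro\Delta .
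\]
Thus $\fro\Delta^2\le C_\alpha qn$. Off this event, $\fro\Delta^2\le4\alpha^2n^2$. Summing expectations over $x$ proves (a).

\subsubsection{Certificates for a planted clique}
For (b) we may assume $\epsilon<1/2$. Suppose that, along a sequence of pairs $(n,q)$ with $n\to\infty$ and $q\le n$,
\begin{equation}\label{eq:toogood}
\sup_{\bTheta^*\in\calL_{q,\alpha}}\E\fro{\widetilde\bTheta-\bTheta^*}^2\le qn^{2-\epsilon}.
\end{equation}
Implied constants below depend only on $\alpha$ and $\epsilon$. Put
\[
N=\lfloor n/2\rfloor,\qquad s=n^{1/2-\epsilon/8},\qquad h=n^{1-\epsilon/2}.
\]
We construct a test for the problem of Conjecture~\ref{conj} on $3N$ vertices, with $\eta=\epsilon/8$. Split the vertices into three fixed sets of size $N$, and let $\bB$ be the $N\times N\times N$ array of hyperedges across them. Under the null, $\bB$ consists of independent fair coins. Under the alternative, it equals one on a {\it hidden box} $X^*\times Y^*\times Z^*$ and consists of independent fair coins elsewhere. With probability tending to one, the sides $s_1,s_2,s_3$ of this box are all of order $s$.

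Call $(x,Y,Z)$ a {\it certificate} if $|Y|,|Z|\le h$ and the sign matrix $(2\bB(x,y,z)-1)_{y\in Y,z\in Z}$ has spectral norm at least $n^{1/2-\epsilon/5}$. There are at most $N(N+1)^{2h}$ candidates. Under the null, apply \eqref{eq:op} with $t^2=4h\log n$ and a union bound. With probability tending to one, all candidates have norm $O(n^{1/2-\epsilon/4}\sqrt{\log n})$, and no certificate exists. Under the alternative, suppose that $x\in X^*$, and that $Y$ and $Z$ have size at most $h$ and contain at least half of $Y^*$ and $Z^*$, respectively. Then the norm is at least $\sqrt{s_2s_3}/2$, so $(x,Y,Z)$ is a certificate for large $n$.

Our test rejects the null only when it has found a certificate. Its type I error therefore tends to zero, however it searches. In particular it may try both values $n\in\{2N,2N+1\}$, all $q\le n$ and all side lengths. It remains to find a certificate under the alternative. For this we condition on side lengths $s_1,s_2,s_3$ of order $s$, and treat them and $(n,q)$ as known.

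\subsubsection{Embedding the instance in a local model}
Enlarge each mode to $n$ vertices, and fill the new entries of $\bB$ with fair coins. Let $K=\lfloor N/\max_as_a\rfloor\asymp n/s$. On the new vertices choose $K-1$ vertex-disjoint boxes with sides $s_1,s_2,s_3$. Then relabel each mode by an independent uniform permutation. Together with the hidden box, these boxes now form a uniformly random ordered family of $K$ vertex-disjoint boxes. Draw $q-1$ further families independently from the same distribution.

Let $c(e)$ be the number of the $qK$ boxes that contain the entry $e$. Let $c^-(e)$ be the same count without the hidden box; this count is known to the test. Put $c_0=\lceil12/\epsilon\rceil$, and fix $\lambda\in(0,\alpha/c_0]$ with $\exp(\lambda)$ rational. Independently for each $e$, set $\bA(e)=1$ with probability
\[
\begin{cases}
g\big(\lambda c^-(e)+\lambda\big)&\text{if }\bB(e)=1,\\
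2g\big(\lambda c^-(e)\big)-g\big(\lambda c^-(e)+\lambda\big)&\text{if }\bB(e)=0.
\end{cases}
\]
These are rational numbers in $[0,1]$, because $g$ is increasing and $g(0)=1/2$. Given all the boxes, $\bA$ follows model \eqref{eq:model} with $\bTheta^*=\lambda c$. Each vertex lies in at most $q$ boxes, so $\bTheta^*\in\calL_q$.

The count $c(e)$ is binomial with mean $O(qs^2/n^2)=O(n^{-\epsilon/4})$. It exceeds $c_0$ with probability at most the $(c_0+1)$-th power of this mean, which is $o(n^{-3})$. The number of boxes containing two given vertices of different modes is binomial with mean $O(qs/n)$. Put $\mu=C(qs/n+\log n)$. Let $\calG$ be the event that $c(e)\le c_0$ for all $e$ and that no such pair of vertices lies in more than $\mu$ boxes. By Chernoff's inequality and a union bound, $\calG$ has probability tending to one. On $\calG$ we have $\bTheta^*\in\calL_{q,\alpha}$.

\subsubsection{Finding a certificate}
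Run the estimator on $\bA$, and call $e$ {\it wrong} if $|\widetilde\bTheta(e)-\bTheta^*(e)|\ge\lambda/2$. All expectations below include the indicator of $\calG$. By \eqref{eq:toogood}, the expected number of wrong entries is $O(qn^{2-\epsilon})$.

The law of the boxes is invariant under permuting the families and permuting the boxes within a family. So are the event $\calG$ and the tensor $\bTheta^*$. Hence the expected number of wrong entries in the hidden box equals the average of this quantity over all $qK$ boxes. On $\calG$, an entry lies in at most $c_0$ boxes. The expected number of wrong entries in the hidden box is therefore
\[
O\big(qn^{2-\epsilon}/(qK)\big)=O(sn^{1-\epsilon}).
\]
The same argument, with $\mu$ in place of $c_0$, bounds the expected number of wrong entries in $X^*\times Y^*\times\calV_3$ by $O(\mu sn^{1-\epsilon})$.

Let $(x,y,z)$ be uniform on the hidden box, and divide these two bounds by $s_1s_2$. The expected number of wrong entries $(x,y,z')$ with $z'\in Z^*$ is $O(n^{1-\epsilon}/s)=o(s)$. The expected number with $z'\in\calV_3$ is
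\[
O(\mu n^{1-\epsilon}/s)=O\big(qn^{-\epsilon}+n^{1-\epsilon}s^{-1}\log n\big)=o(h).
\]
Define
\[
Z_{xy}=\{z'\in\calV_3:\widetilde\bTheta(x,y,z')-\lambda c^-(x,y,z')\ge\lambda/2\}.
\]
The tensor $\bTheta^*-\lambda c^-$ is $\lambda$ times the indicator of the hidden box. So $Z_{xy}$ and $Z^*$ differ only at vertices $z'$ for which $(x,y,z')$ is wrong. Note also that $s=o(h)$. By Markov's inequality, with probability tending to one, $Z_{xy}$ contains at least half of $Z^*$ and has size at most $h$. The same holds for $Y^*$ and the analogous set $Y_{xz}\subset\calV_2$. After deleting the added vertices from these two sets, $(x,Y_{xz},Z_{xy})$ is a certificate.

The test checks this candidate for every triple $(x,y,z)$ of original vertices. It runs in polynomial time, and both of its error probabilities tend to zero along our sequence. This contradicts Conjecture~\ref{conj}. \qed

\end{document}
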